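\documentclass[10pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\lf}{{\mathfrak l}}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\dx}{\,\mathrm dx}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the horizon estimate for POD based
Model Predictive Control of a semilinear parabolic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alla and Volkwein determine prediction horizons for POD based model
predictive control of a semilinear parabolic equation from an explicit
formula for the parameter in the relaxed dynamic programming principle.
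In this article the formula is proved, without linear programming, by the
choice of one switching time and a scalar recursion. The stage cost and
the decay factor are taken per sampling interval, a normalization which is
shown to be necessary. The hypotheses are the original ones, imposed only
along the predicted trajectories: a linear damping feedback is admissible
and, for the full-order model, its relative POD error is bounded. If the
parameter is positive, the closed loop of the model used for prediction
decays exponentially. Reduced controls acting on the full equation are
treated separately, under an additional smallness condition on the
prediction error.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{Sec1}

Optimal feedback laws for nonlinear evolution equations can rarely be
computed. {\em Nonlinear model predictive control} (NMPC) replaces them by
a sequence of optimizations over $N$ sampling intervals, of which only the
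first is carried out; see, e.g., \cite{GP17}. Without terminal conditions,
stability depends on the horizon $N$. It follows from a {\em relaxed
dynamic programming principle} (DPP), which states that in every step the
optimal value drops by at least a fraction $\alpha^N>0$ of the cost just
incurred \cite{GR08}.

For exponentially controllable systems in discrete time, Gr\"une
\cite{Gru09} obtains $\alpha^N$ as the value of a linear program. Gr\"une,
Pannek, Seehafer and Worthmann \cite[Section~5]{GPSW10} solve this program.
They eliminate variables, drop constraints, show that the remaining ones
are active and solve the resulting linear system by product identities.
Linear programming is also the route to their formula in
\cite[Chapter~6]{GP17} and \cite[Theorem~4]{KZG23}. A continuous-time
analogue, with a different formula, is due to Reble and Allg\"ower
\cite{RA12}. The two formulas are related in \cite{WRGA14} by refining the
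sampling. Azmi and Kunisch \cite[Section~2]{AK19} give a short direct
proof of a relaxed DPP, but it does not yield either formula. Their
parameter approaches one like $1/N$, instead of exponentially.

For parabolic equations the optimizations are expensive, and it is natural
to carry them out in a small Galerkin space obtained by {\em proper
orthogonal decomposition} (POD) \cite{HLBR12}. The main result of Alla and
Volkwein \cite[Theorem~4.6]{AV15} states that the formula of \cite{GPSW10}
applies to a semilinear advection-diffusion equation in this setting, with
an overshoot constant enlarged by the relative POD error. Their argument
verifies controllability and then invokes \cite{GPSW10}.

We prove this result directly, in two steps. Lemma~\ref{Lem:Switch} bounds
the optimal cost of $i$ sampling intervals by the cost of the first one.
Such a step is needed because the controllability estimate is pointwise in
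time, whereas the cost is an integral; it is not carried out in
\cite{AV15}. Proposition~\ref{Pro:DPP} then derives the formula from a
first-order recursion. We use no linear program and no comparison between
continuous and discrete formulas. Apart from elementary inequalities, we
only quote the well-posedness of the state equation.

Several ingredients are known. The inequalities entering the recursion are
among the constraints in \cite{Gru09}. The recursion is a discrete
counterpart of the comparison argument in \cite{RA12}, and related
recursions with weaker constants occur in \cite{TMT06,GR08}. The idea of
switching to a stabilizing control at a well-chosen time, and the way in
which the two final estimates are combined, can be found in
\cite[Lemma~2.2 and Proposition~2.1]{AK19}. There the switch takes place
where the state is smallest. We switch at the last time at which the state
cost lies below an exponential with the same mean, and this choice gives
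exactly the required constants. The linear comparison feedback and the
treatment of its POD error are taken from \cite{AGW10} and \cite{AV15}.

Section~\ref{Sec2} introduces the control system. In Section~\ref{Sec3} we
prove the relaxed DPP under a controllability assumption and deduce
exponential decay. The result of \cite{AV15} follows in
Section~\ref{Sec4}, where we also explain the normalization of time. The
appendix proves a supplement on reduced controls applied to the full
equation, which is not needed for the main theorem.

\section{The control system}
\label{Sec2}

Let $\Omega=(0,1)$, $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. We write
$\|\cdot\|$ for the norm of $H$. For $\theta,\rho>0$ we consider
\begin{equation}
\label{PDE}
y_t-\theta y_{xx}+y_x+\rho(y^3-y)=u\ \text{ in }\Omega\times(0,\infty),
\quad y|_{\partial\Omega}=0,\quad y(0)=y_\circ.
\end{equation}
The equation is autonomous, so the initial time $0$ is no restriction.
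Given $-\infty\le u_a\le0\le u_b\le\infty$, a control $u\in L^2(I;H)$ on a
time interval $I$ is {\em admissible} if $u_a\le u\le u_b$ almost
everywhere. Shifts, restrictions and finite concatenations of admissible
controls are admissible.

We treat \eqref{PDE} and its Galerkin approximations together. Let $X=V$
(the {\em full model}, with state space $H$), or let $X$ be a
finite-dimensional subspace of $V$ (a {\em reduced model}, with state space
$X$). For $y_\circ$ in the state space, the state $y=y_{[u,y_\circ]}$ is
defined by $y(0)=y_\circ$, $y(t)\in X$ and
\begin{equation}
\label{Weak}
\frac{\mathrm d}{\mathrm dt}\langle y,\varphi\rangle_H
+\int_\Omega\theta y_x\varphi'+\big(y_x+\rho(y^3-y)\big)\varphi\dx
=\langle u,\varphi\rangle_H\quad\text{for all }\varphi\in X
\end{equation}
for almost all (f.a.a.) $t$. We use the classical well-posedness of this
problem; see, e.g., \cite{Lio69} and \cite[Chapter~III]{Tem97}. For every
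$T>0$ and $u\in L^2(0,T;H)$ there is a unique solution in
$L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$, and \eqref{Weak} may be
tested with $y(t)$. The same holds for $u=g(y)$ with a Lipschitz function
$g:\mathbb R\to\mathbb R$.

For a weight $\lambda>0$ the running cost and its minimum over the control
are
\[
\ell(y,u)=\tfrac12\|y\|^2+\tfrac\lambda2\|u\|^2,\qquad
\ell_*(y)=\tfrac12\|y\|^2.
\]
Take $\varphi=y(t)$ in \eqref{Weak}. Since $\int_\Omega y_xy\dx=0$ and
$\|y_x\|\ge\pi\|y\|$, we obtain
\begin{equation}
\label{Energy}
\frac{\mathrm d}{\mathrm dt}\,\ell_*(y)
\le(\rho-\theta\pi^2)\|y\|^2+\int_\Omega(uy-\rho y^4)\dx
\le\kappa\,\ell(y,u)
\end{equation}
with $\kappa=2\rho+\lambda^{-1/2}$.

\section{Model predictive control without terminal conditions}
\label{Sec3}

Throughout this section one model, full or reduced, is fixed.

\subsection{The NMPC scheme}

Let $\Delta t>0$ and an integer $N\ge2$ be given, and put $t_k=k\Delta t$
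and $T=t_N$. We define the cost functionals and value functions
\[
\hat J^i(u;z)=\int_0^{t_i}\ell\big(y_{[u,z]},u\big)\dt,\qquad
v^i(z)=\inf_{u\text{ admissible}}\hat J^i(u;z).
\]
Their counterparts on $(0,\infty)$ are denoted by $\hat J$ and $v$. As in
\cite{AV15}, Algorithm~\ref{Alg} works with global minimizers. These need
not be unique, and all statements below hold for any choice.

\begin{algorithm}[ht]
\caption{(NMPC for the chosen model)}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE $\Delta t$, $N$, $\lambda$ and the initial state $y(0)=y_\circ$.
\FOR{$n=0,1,2,\ldots$}
\STATE Choose an admissible minimizer $\bar u$ of
$\hat J^N(\cdot\,;y(t_n))$. The values $\bar y(t)$, $0\le t\le T$, of its
state are the {\em predicted states}.
\STATE Put $u(t_n+t)=\bar u(t)$ and $y(t_n+t)=\bar y(t)$ for
$0<t\le\Delta t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The relaxed DPP and exponential decay}

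Fix $C\ge1$ and $\sigma\in(0,1)$, and set
\begin{equation}
\label{Eta}
\eta_i=C\,\frac{\int_0^{t_i}\sigma^t\dt}{\int_0^{\Delta t}\sigma^t\dt}
=C\,\frac{1-\sigma^{i\Delta t}}{1-\sigma^{\Delta t}}\ge1,\qquad
P=\prod_{i=2}^N\Big(1-\frac1{\eta_i}\Big)\in(0,1).
\end{equation}

\begin{definition}
\label{Def:Con}
A state $z$ is {\em $(C,\sigma)$-controllable} if some admissible control
$u$ satisfies
\[
\ell\big(y_{[u,z]}(t),u(t)\big)\le C\sigma^t\,\ell_*(z)
\quad\text{f.a.a. }t\in[0,T].
\]
\end{definition}

\begin{lemma}
\label{Lem:Switch}
Let $u$ be admissible on $[0,\Delta t]$ with state $y$, and let $y(t)$ be
$(C,\sigma)$-controllable for all $t\in[0,\Delta t]$. Then
\[
v^i(y(0))\le\eta_i\int_0^{\Delta t}\ell(y,u)\dt
\quad\text{for }1\le i\le N.
\]
\end{lemma}

\begin{proof}
Choose $a\ge0$ such that the continuous function
$f(t)=\ell_*(y(t))-a\sigma^t$ has mean zero on $[0,\Delta t]$. Let $\tau$
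be the largest point of $[0,\Delta t]$ with $f(\tau)\le0$. Since $f>0$ on
$(\tau,\Delta t]$, we also have $\int_0^\tau f\dt\le0$. Apply $u$ until
time $\tau$, and afterwards the control which Definition~\ref{Def:Con}
provides for $z=y(\tau)$. With $U=\frac\lambda2\int_0^{\Delta t}\|u\|^2\dt$
this gives
\begin{align*}
v^i(y(0))
&\le U+\int_0^\tau a\sigma^t\dt
+\int_\tau^{t_i}C\sigma^{t-\tau}\,a\sigma^\tau\dt\\
&\le U+Ca\int_0^{t_i}\sigma^t\dt
=U+\eta_i\int_0^{\Delta t}\ell_*(y)\dt.
\end{align*}
The claim follows from $\eta_i\ge1$.
\end{proof}

\begin{proposition}
\label{Pro:DPP}
Let $\bar u$ be an admissible minimizer of $\hat J^N(\cdot\,;y_\circ)$, and
let its states $\bar y(t)$, $0\le t\le T$, be $(C,\sigma)$-controllable.
Then the relaxed DPP
\begin{equation}
\label{DPP}
v^N(y_\circ)\ge v^N\big(\bar y(\Delta t)\big)
+\alpha^N\int_0^{\Delta t}\ell(\bar y,\bar u)\dt
\end{equation}
holds with
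\begin{equation}
\label{Alpha}
\alpha^N=1-\frac{(\eta_N-1)P}{1-P}
=1-\frac{(\eta_N-1)\prod_{i=2}^N(\eta_i-1)}
{\prod_{i=2}^N\eta_i-\prod_{i=2}^N(\eta_i-1)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $L_k=\int_{t_k}^{t_{k+1}}\ell(\bar y,\bar u)\dt$ and
$S=L_1+\ldots+L_{N-1}$, so that $v^N(y_\circ)=L_0+S$. Put
\[
r_k=v^N(\bar y(t_1))-(L_1+\ldots+L_{k-1})\quad\text{for }1\le k\le N.
\]
Starting from $\bar y(t_1)$, one may follow $\bar u$ for $k-1$ intervals
and optimize over the remaining $N-k+1$. Together with
Lemma~\ref{Lem:Switch} this shows
\[
r_k\le v^{N-k+1}(\bar y(t_k))\le\eta_{N-k+1}L_k
\quad\text{for }1\le k\le N-1.
\]
Hence $r_{k+1}=r_k-L_k\le(1-1/\eta_{N-k+1})\,r_k$. These factors are
nonnegative, so $r_1-S=r_N\le Pr_1$, that is, $r_1\le S/(1-P)$. On the
first interval Lemma~\ref{Lem:Switch} gives $L_0+S\le\eta_NL_0$. Therefore
\[
r_1-v^N(y_\circ)\le\frac{P}{1-P}\,S-L_0
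\le\Big(\frac{(\eta_N-1)P}{1-P}-1\Big)L_0=-\alpha^NL_0.\qedhere
\]
\end{proof}

The usual consequences of \eqref{DPP} follow by summation; compare
\cite{GR08}.

\begin{corollary}
\label{Cor:Decay}
Suppose that $\alpha^N>0$ and that all predicted states in
Algorithm~{\rm\ref{Alg}} are $(C,\sigma)$-controllable. Put
$q=1-\alpha^N/\eta_N\in(0,1)$. Then the closed loop $(y,u)$ satisfies
\begin{gather}
\label{Subopt}
\alpha^Nv(y_\circ)\le\alpha^N\hat J(u;y_\circ)\le v^N(y_\circ)
\le v(y_\circ),\\
\label{Decay}
\|y(t)\|^2\le Mq^{t/\Delta t}\,\|y_\circ\|^2\quad\text{for all }t\ge0,
\end{gather}
where $M=q^{-2}\big(1+(2\kappa+1/\Delta t)CT\big)$.
\end{corollary}

\begin{proof}
Let $w_n=v^N(y(t_n))$ and $c_n=\int_{t_n}^{t_{n+1}}\ell(y,u)\dt$. By
\eqref{DPP} we have $\alpha^Nc_n\le w_n-w_{n+1}$. Summation gives the middle
inequality in \eqref{Subopt}, and the other two follow from the
definitions. Lemma~\ref{Lem:Switch} gives $w_n\le\eta_Nc_n$, so that
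$w_{n+1}\le qw_n$. Since $w_0\le CT\ell_*(y_\circ)$, we get
$c_n\le w_n\le q^nCT\ell_*(y_\circ)$.

By \eqref{Energy}, $\ell_*(y(t))\le\ell_*(y(s))+\kappa c_n$ for
$t_n\le s\le t\le t_{n+1}$. Taking $t=t_{n+1}$ and averaging over $s$ yields
\begin{equation}
\label{Endpoint}
\ell_*(y(t_{n+1}))\le(\kappa+1/\Delta t)\,c_n.
\end{equation}
Thus on $[t_n,t_{n+1}]$ we have
$\ell_*(y)\le(\kappa+1/\Delta t)c_{n-1}+\kappa c_n$ if $n\ge1$, and
$\ell_*(y)\le\ell_*(y_\circ)+\kappa c_0$ if $n=0$. This proves
\eqref{Decay}.
\end{proof}

\begin{remark}
\label{Rem:Alpha}
\begin{enumerate}
\item[1)] By \eqref{Alpha}, $\alpha^N>0$ if and only if $\eta_NP<1$. Since
$\eta_i\le\eta_\infty:=C/(1-\sigma^{\Delta t})$, we have
$P\le(1-1/\eta_\infty)^{N-1}$. Hence $\alpha^N\to1$ exponentially as
$N\to\infty$.
\item[2)] For a discrete-time system which is exponentially controllable
with respect to its stage cost, Lemma~\ref{Lem:Switch} reduces to a
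geometric sum. The proof of Proposition~\ref{Pro:DPP} applies unchanged. It
gives the relaxed DPP with the parameter of \cite[Theorem~5.4]{GPSW10} for
control horizon one and no terminal weight. The optimality of this
parameter, also shown there, is not needed here.\hfill$\Diamond$
\end{enumerate}
\end{remark}

\section{The POD based scheme}
\label{Sec4}

\subsection{The reduced model and the comparison feedback}

Let $X^\lf\subset V$ be the span of a POD basis of rank $\lf$; any other
finite-dimensional subspace would do. Let $\Pi$ be the $H$-orthogonal
projection onto $X^\lf$. We fix $K\ge0$, $\varepsilon\ge0$ and a rate
$\gamma$ with
\begin{equation}
\label{Const}
0<\gamma\le K+\theta\pi^2-\rho,\qquad\sigma=e^{-2\gamma},\qquad
C^\lf=1+\lambda K^2+2\varepsilon+\varepsilon^2.
\end{equation}
This covers the rate $\gamma=K+\theta/C_V-\rho>0$ of \cite{AV15}, because
the Poincar\'e constant $C_V$ used there satisfies $1/C_V\le\pi<\pi^2$.

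For $z\in H$ let $y^\lf$ solve \eqref{Weak} with $X=X^\lf$, $y^\lf(0)=\Pi z$
and the feedback $u^\lf=-Ky^\lf$. The hypotheses of
\cite[Section~4.3]{AV15} are the following conditions on $z$.
\begin{enumerate}
\item[(A1)] The control $u^\lf$ is admissible on $[0,T]$.
\item[(A2)] The state of the full model with the control $u^\lf$ satisfies
\[
\|y_{[u^\lf,z]}(t)-y^\lf(t)\|\le\varepsilon\,\|y^\lf(t)\|
\quad\text{for }0\le t\le T.
\]
\end{enumerate}
Thus $\varepsilon$ bounds the relative error called $\mathsf{Err}(t;\lf)$
in \cite{AV15}, and (A1) is what the upper bounds on $K$ are imposed for
there.

\subsection{The horizon estimate}

We can now prove \cite[Theorem~4.6]{AV15}. It is stated there for the
reduced model, while the controllability estimate preceding it concerns the
full model. We cover both.

\begin{theorem}
\label{Th:Main}
Let $N\ge2$, $\Delta t>0$, and let $\sigma$ and $C^\lf$ be given by
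\eqref{Const}. Apply Algorithm~{\rm\ref{Alg}}
\begin{enumerate}
\item[\rm(a)] to the reduced model, and assume {\rm(A1)} for the predicted
states, or
\item[\rm(b)] to the full model, and assume {\rm(A1)} and {\rm(A2)} for the
predicted states.
\end{enumerate}
Then every step satisfies the relaxed DPP \eqref{DPP} for that model with
the parameter
\[
\alpha^{N,\lf}=1-\frac{(\eta^\lf_N-1)\prod_{i=2}^N(\eta^\lf_i-1)}
{\prod_{i=2}^N\eta^\lf_i-\prod_{i=2}^N(\eta^\lf_i-1)},\qquad
\eta^\lf_i=C^\lf\,\frac{1-\sigma^{i\Delta t}}{1-\sigma^{\Delta t}}.
\]
If $\alpha^{N,\lf}>0$, then \eqref{Subopt} and \eqref{Decay} hold with
$\alpha^{N,\lf}$, $\eta_N^\lf$, $C^\lf$ in place of $\alpha^N$, $\eta_N$, $C$.
\end{theorem}

\begin{proof}
Let $z$ be a predicted state. For $u^\lf=-Ky^\lf$ the first inequality in
\eqref{Energy} gives
$\frac{\mathrm d}{\mathrm dt}\ell_*(y^\lf)\le-2\gamma\,\ell_*(y^\lf)$, and
hence $\ell_*(y^\lf(t))\le\sigma^t\ell_*(z)$. Let $y=y_{[u^\lf,z]}$ be the
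state of the chosen model. In case (a) we have $y=y^\lf$, and in case (b)
we have (A2). In both cases $\|y\|\le(1+\varepsilon)\|y^\lf\|$, so that
\[
\ell\big(y(t),u^\lf(t)\big)
\le\big((1+\varepsilon)^2+\lambda K^2\big)\,\ell_*(y^\lf(t))
\le C^\lf\sigma^t\,\ell_*(z)\quad\text{on }[0,T].
\]
By (A1), $z$ is $(C^\lf,\sigma)$-controllable. Now apply
Proposition~\ref{Pro:DPP} and Corollary~\ref{Cor:Decay}.
\end{proof}

\begin{remark}
\label{Rem:Time}
The statement in \cite{AV15} keeps the discrete-time notation of
\cite{GPSW10} in two places. Both have to be adapted to the integral cost.
To see this, consider case (a) without control bounds and with
$y_\circ\neq0$.
\begin{enumerate}
\item[1)] The relaxed DPP is printed with the value of $\ell$ at the initial
time in place of the integral in \eqref{DPP}. This would give
$\alpha^{N,\lf}\ell_*(y_\circ)\le v^N(y_\circ)
\le C^\lf\ell_*(y_\circ)/(2\gamma)$, which is false for large $N$ whenever
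$C^\lf<2\gamma$.
\item[2)] The numbers $\eta_i^\lf$ are printed with $\sigma$ in place of
$\sigma^{\Delta t}$. For $\Delta t\ge1$ that version follows from
Theorem~\ref{Th:Main} with the rate $\gamma/\Delta t$. It cannot hold for
all $\Delta t>0$. Its parameter $\alpha$ is independent of $\Delta t$ and
positive for some $N$, and summation would give
$\alpha\,v(y_\circ)\le C^\lf N\Delta t\,\ell_*(y_\circ)\to0$ as
$\Delta t\to0$. But $v(y_\circ)>0$, since small controls keep the state
close to the nonzero uncontrolled one on $[0,1]$.
\item[3)] Our normalization agrees with the first experiment in
\cite{AV15}, where $\theta=1$, $\rho=11$, $\lambda=\Delta t=0.01$ and
$K=2.46$. With $\varepsilon=0$ and $\gamma=K+\theta\pi^2-\rho$ one finds
$\eta_NP\approx1.007$ for $N=9$ and $\eta_NP\approx0.988$ for $N=10$. The
horizon reported there is $N=10$.\hfill$\Diamond$
\end{enumerate}
\end{remark}

\begin{remark}
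\begin{enumerate}
\item[1)] In case (a) every $\varepsilon\ge0$ is allowed, in particular
$\varepsilon=0$. Without control bounds (A1) always holds. The origin of
the reduced closed loop is then globally exponentially stable as soon as
$\alpha^{N,\lf}>0$, with constants independent of $X^\lf$.
\item[2)] In case (b) it matters that (A2) is required only for the
predicted states. It fails for every nonzero $z$ orthogonal to $X^\lf$.
\item[3)] Let $m=\min(-u_a,u_b)$. If $4K^3\le27\rho m^2$, then (A1) and
(A2) can be dropped from Theorem~\ref{Th:Main}. Indeed, in either model let
$u$ be the pointwise projection of $-Ky$ onto $[u_a,u_b]$. Where a bound is
active, the inequality of arithmetic and geometric means gives
\[
\rho y^4-uy\ge\rho y^4+\tfrac m2|y|+\tfrac m2|y|
\ge(27\rho m^2/4)^{1/3}y^2\ge Ky^2.
\]
Elsewhere $-uy=Ky^2$. By \eqref{Energy} and $|u|\le K|y|$, every state is
$(1+\lambda K^2,\sigma)$-controllable.\hfill$\Diamond$
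\end{enumerate}
\end{remark}

\subsection{Reduced controls acting on the full equation}

In Theorem~\ref{Th:Main} the control acts on the model for which it was
optimized. The implementation in \cite[Algorithm~2]{AV15} mixes the two
models. At time $t_n$ it solves the reduced problem with initial state
$\Pi y(t_n)$, obtaining a minimizer $\bar u_n$ with state $\bar y_n$. It
then applies $\bar u_n$ to the full model on $[t_n,t_{n+1}]$. The
controllability argument in \cite{AV15} does not give \eqref{DPP} for this
mixed loop, and we do not claim it. Decay can still be proved if the
observed prediction error is small. As in \cite{MWPNG26}, the proof
combines a proportional error bound with the continuity of the value
function; it is given in \ref{App}. For approaches by a-posteriori error
estimators we refer to \cite{DG21,AKV25}.

\begin{proposition}
\label{Pro:Mixed}
In the mixed loop let all $\bar y_n(t)$, $0\le t\le T$, satisfy {\rm(A1)}.
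Let $\alpha^{N,\lf}>0$ and $q=1-\alpha^{N,\lf}/\eta_N^\lf$. Suppose that
\[
\|y(t_{n+1})-\bar y_n(\Delta t)\|\le\tilde\varepsilon\,\|\bar y_n(\Delta t)\|
\quad\text{for all }n\ge0,
\]
where $\tilde\varepsilon\ge0$ is so small that
$\tilde q:=\sqrt q+\tilde\varepsilon\,e^{\rho T}\sqrt{T(\kappa+1/\Delta t)}<1$.
Then the full state satisfies
$\|y(t)\|\le\tilde M\tilde q^{\,t/\Delta t}\|y_\circ\|$ for $t\ge0$, with
$\tilde M$ independent of $y_\circ$ and $X^\lf$.
\end{proposition}

\section{Conclusions}

The horizon formula of \cite{AV15}, normalized per sampling interval,
follows from one switching time and one scalar recursion. These two steps
use only the continuity of the state, the splitting of the running cost
into a state part and a control part, and controllability along the
predicted trajectory. The parabolic equation enters through the energy
inequality \eqref{Energy}, and no property of the POD basis is needed
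beyond (A1) and, for the full model, (A2).

\appendix

\section{Proof of Proposition~\ref{Pro:Mixed}}
\label{App}

Here $v^N$ is the value function of the reduced model. Let $d$ be the
difference of two reduced states with the same control. Since
$s\mapsto s^3$ is increasing, testing with $d$ gives
$\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2\le\rho\|d\|^2$, so that
$\|d(t)\|\le e^{\rho T}\|d(0)\|$ on $[0,T]$. The square root of the cost is
a norm of the pair $(y,u)$. By the triangle inequality, after taking the
infimum over $u$,
\begin{equation}
\label{Lip}
\sqrt{v^N(z)}\le\sqrt{v^N(z')}+e^{\rho T}\sqrt{T\ell_*(z-z')}
\quad\text{for }z,z'\in X^\lf.
\end{equation}
Put $w_n=v^N(\Pi y(t_n))$, $z=\Pi y(t_{n+1})$ and $z'=\bar y_n(\Delta t)$.
Then
\[
\|z-z'\|=\|\Pi(y(t_{n+1})-z')\|\le\tilde\varepsilon\,\|z'\|.
\]
By the proof of Theorem~\ref{Th:Main}, the states $\bar y_n(t)$ are
$(C^\lf,\sigma)$-controllable. Hence \eqref{DPP} and Lemma~\ref{Lem:Switch}
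give $v^N(z')\le qw_n$. Estimate \eqref{Endpoint}, applied to $\bar y_n$,
gives $\ell_*(z')\le(\kappa+1/\Delta t)w_n$. Inserting these bounds into
\eqref{Lip} we find $\sqrt{w_{n+1}}\le\tilde q\sqrt{w_n}$, and thus
\[
w_n\le\tilde q^{\,2n}\,C^\lf T\,\ell_*(y_\circ).
\]
At the sampling times the full state obeys
\[
\ell_*(y(t_{n+1}))\le(1+\tilde\varepsilon)^2\ell_*(z')
\le(1+\tilde\varepsilon)^2(\kappa+1/\Delta t)\,w_n.
\]
Finally, $\frac\lambda2\int_0^{\Delta t}\|\bar u_n\|^2\dt\le w_n$, so
\eqref{Energy} and Gronwall's inequality yield
\[
\ell_*(y(t))\le e^{\kappa\Delta t}\big(\ell_*(y(t_n))+\kappa w_n\big)
\quad\text{for }t\in[t_n,t_{n+1}].
\]
The last three estimates prove the claim.\hfill$\Box$

\end{document}
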